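# Two Sparsity Thresholds for the Landscape of Factored Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factored least squares objective for recovering a positive semidefinite $n\times n$ matrix of rank $r$ from $O(rn)$ sparse random measurements. Let $s$ be the expected number of measurements that involve a given entry. For each fixed target, the objective has no spurious local minima once $s\gtrsim\log n$. For all targets simultaneously, the threshold is $s\asymp\log n+\sqrt{r\log(n/r)}$. Both orders are optimal. Between them, the semidefinite relaxation recovers every target, while the factored objective has a spurious local minimum for a target of condition number one.

## 1 Introduction

Zheng and Lafferty [1] recover a positive semidefinite matrix $X^\star$ of rank $r$ from measurements $b_i=\langle A_i,X^\star\rangle$ by running gradient descent on a factor $Z\in\mathbb R^{n\times r}$, in the manner of Burer and Monteiro [2]. Their theory concerns dense Gaussian matrices $A_i$, for which one iteration costs order $rn^3$. Their largest experimental speedup occurs in a different setting, where only one entry in a thousand of each $A_i$ is nonzero. They conjecture that the assumptions on the $A_i$ can be relaxed.

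This raises a question. As the measurements become sparser, does the factored objective acquire spurious local minima before the semidefinite program stops working? We show that the answer depends on whether the target is chosen before or after the measurements.

Let the entries of $A_1,\dots,A_m\in\mathbb R^{n\times n}$ be independent, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. Put
$$
s=m\rho,\qquad \Phi(E)=s^{-1/2}\big(\langle A_i,E\rangle\big)_{i\le m},\qquad f(Z)=\tfrac14\|\Phi(ZZ^\top-X^\star)\|^2 .
$$
Up to scaling, $f$ is the objective of [1]. A *target* is a positive semidefinite $X^\star$ of rank at most $r$. We call it *benign* if every $Z\in\mathbb R^{n\times r}$ with $\nabla f(Z)=0$ and $\nabla^2f(Z)\succeq0$ satisfies $ZZ^\top=X^\star$. For $m\asymp rn$, we obtain the following results.

- Any fixed target is benign with high probability when $s\gtrsim\log n$. No incoherence assumption, condition number bound or regularizer is needed. At this density a gradient step costs $O(n^2(r+\log n))$.
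- All targets are benign simultaneously when $s\gtrsim\log n+\sqrt{r\log(n/r)}$.
- When $\log n\ll s\ll\sqrt{r\log(n/r)}$, some target has a spurious local minimum, although trace minimization recovers every target.

Section 2 relates our model to the experiments and the semidefinite program of [1], and Section 3 reviews earlier work. Section 4 states the main results and outlines their proofs, which are completed in the appendices.

## 2 Sparse Measurements and Semidefinite Programming

The letters $C,c$ denote positive universal constants unless stated otherwise. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $m,\rho,r$ and any fixed target. Our standing assumption, for a large universal constant $C_0$, is
$$
C_0\,rn\le m\le n^2,\qquad s\ge C_0\log n. \tag{1}
$$

The experiments in [1] use matrices with independent $0/1$ entries. If these have density $\rho_0$, subtracting the measurements in pairs gives exactly our model, with half as many measurements and $\rho=2\rho_0(1-\rho_0)$. Some centering of this kind is necessary.

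**Proposition 1.** *Assume (1) with $r=1$ and $\rho\le1/2$, and let $B_1,\dots,B_m$ have independent Bernoulli$(\rho)$ entries. Let $x$ be a unit vector such that $a=|\mathbf 1^\top x|/\sqrt n$ satisfies $C/(n\sqrt\rho)\le a\le c$. For large $n$, with probability at least $0.9$, the function $z\mapsto\sum_i\langle B_i,zz^\top-xx^\top\rangle^2$ has a local minimum that is not global.*

For a random unit vector $x$, this applies once $\rho\gg1/n$. The experiment in [1] has $\rho n=0.6$.

The semidefinite program associated with $f$ in [1] is
$$
\min_{X\succeq0}\ \operatorname{tr}X\quad\text{subject to}\quad \Phi(X)=\Phi(X^\star). \tag{2}
$$
The following byproduct of our analysis serves as the point of comparison.

**Proposition 2.** *Under (1), with high probability every target $X^\star$ is the unique solution of (2).*

## 3 Related Work

Subgaussian ensembles, including sign matrices of constant density, satisfy the restricted isometry property (RIP) with $O(rn)$ measurements [3, 4]. A small isometry constant makes every target benign [5, 6], and sharp constants are discussed in [7]. For Gaussian measurements, Stöger and Zhu [8] prove convergence from the spectral initialization with a sample size linear in $r$. The landscape results for matrix completion in [6] allow very sparse measurements, but require incoherence and a regularizer.

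Sparse embeddings of general sets were studied by Bourgain, Dirksen and Nelson [9], and optimal sparse subspace embeddings were recently obtained by Heidary [10]. However, the RIP cannot reach our densities. If $A_1$ has at least $r$ nonzero entries, then $r$ of them form a matrix $E$ of rank at most $r$ with $\|\Phi(E)\|^2\ge(r/s)\|E\|_F^2$. The RIP then forces $s\gtrsim r$.

The closest landscape results weaken the upper half of the RIP. McRae and Zhang [7, Remark 3] observe that it is needed only in rank two, and we use the same observation. McRae [11] needs it only on the tangent space at $X^\star$. Both assume a lower isometry in the Frobenius norm, which we replace by an entrywise Huber bound. Structured instances that are easy to solve but have spurious factored minima were constructed in [12]. We know of no earlier work that locates the landscape threshold of a sparse ensemble with independent entries.

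Three further ideas enter our proofs. The use of expansion to separate large coordinates comes from sparse recovery [13]. Our counterexample uses an almost null vector like those of Guruswami, Manohar and Mosheiff [14]. Our upper bound follows the light and heavy decomposition of Kahn and Szemerédi [15]. Zhou and Zhu [16] removed the logarithmic loss in that method for tensors by treating the heavy terms jointly. We also treat them jointly, but we need a leading constant close to one, so we give a full argument.

## 4 Landscape Analysis

Our first result concerns a target that is fixed in advance, as in [1].

**Theorem 1.** *Under (1), any fixed target is benign with high probability.*

The order $\log n$ cannot be reduced. Let $r\le n/2$, $m\ge n$, $X^\star=\sum_{k\le r}e_ke_k^\top$ and $s\le\frac14\log n$. For each $j>r$, the entries $(1,j),(j,1),(j,j)$ are all unmeasured with probability $(1-\rho)^{3m}\ge n^{-4/5}$, for large $n$. These events are independent, so with high probability one of them occurs. Replacing $e_1$ by $e_1+e_j$ then leaves the data unchanged.

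**Corollary 1.** *Assume (1) and fix a target of rank $r$. With high probability the following holds. For every bounded set of initial points and every sufficiently small constant step size, gradient descent on $f$ converges to a factor of $X^\star$ from almost every point of the set. The convergence is eventually linear.*

For Gaussian measurements, the RIP handles one target and all targets under the same condition. Sparse measurements separate the two.

**Theorem 2.** *Assume (1).*

*(a) If $s\ge C_0\sqrt{r\log(en/r)}$, then with high probability all targets are benign.*

*(b) For every $B\ge C_0$ there is $c_B>0$ with the following property. Suppose that $m\le Brn$, $r\le c_Bn$ and $s\le c_B\sqrt{r\log(n/r)}$. Then with high probability there is a target $X^\star$ of rank $r$ and condition number one for which $f$ has a local minimum $Z$ with $f(Z)>0$ and $\|ZZ^\top-X^\star\|\ge\frac12\|X^\star\|$.*

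In the range of part (b), no condition on $\Phi$ alone can yield Theorem 1.

The positive results are proved in three steps. The first is a lower bound that discounts large entries. Define
$$
\psi_\theta(x)=\begin{cases}x^2,&|x|\le\theta,\\ 2\theta|x|-\theta^2,&|x|>\theta,\end{cases}\qquad H_\theta(E)=\sum_{e\in[n]^2}\psi_\theta(E_e).
$$

**Theorem 3.** *Fix $\delta\in(0,1)$, an integer $1\le p\le r$, and an orthogonal projection $\Pi$ of rank at most $r$. Put $N(E)=(I-\Pi)E(I-\Pi)$. Suppose that*
$$
C_\delta rn\le m\le n^2,\qquad s\ge C_\delta\Big(\log n+\sqrt{p\log(en/p)}\Big).
$$
*Then with high probability, $\|\Phi(E)\|^2\ge(1-\delta)H_\theta(E)$ for all $E\in\mathbb R^{n\times n}$ and $\theta>0$ such that*
$$
pH_\theta(E)\le r\theta^2,\qquad \theta\|N(E)\|_*\le2\sqrt p\,H_\theta(E). \tag{3}
$$

Taking $\theta=\|E\|_F$ gives the special case
$$
\|\Phi(E)\|^2\ge(1-\delta)\|E\|_F^2\quad\text{whenever}\quad\|N(E)\|_*\le2\sqrt p\,\|E\|_F. \tag{4}
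$$

The second step is an upper bound in rank two.

**Theorem 4.** *Fix $\delta\in(0,1)$. If $C_\delta n\le m\le n^2$ and $s\ge C_\delta\log n$, then with high probability*
$$
\|\Phi(uv^\top+vu^\top)\|^2\le(1+\delta)\|uv^\top+vu^\top\|_F^2\quad\text{for all }u,v\in\mathbb R^n. \tag{5}
$$

The third step is deterministic. It shows that a Huber bound suffices when $\theta$ is matched to the smallest eigenvalue of $Z^\top Z$.

**Lemma 1.** *Assume (5) with $\delta=0.1$, and let $\nabla f(Z)=0$ and $\nabla^2f(Z)\succeq0$. Put $X=ZZ^\top$, $E=X-X^\star$ and $\lambda=\lambda_{\min}(Z^\top Z)$. Let $P$ and $\Pi$ project onto the ranges of $X$ and $X^\star$, and put $\xi=\operatorname{tr}((I-\Pi)X)$ and $\zeta=\operatorname{tr}((I-P)X^\star)$. Then*
$$
\|\Phi(E)\|^2\le1.1\,\lambda\zeta. \tag{6}
$$
*If $\lambda>0$, then for every $\theta>0$,*
$$
H_\theta(E)\ge2\theta\zeta+2\theta(1-\theta/\lambda)\,\xi. \tag{7}
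$$

At $\theta=3\lambda/4$, the first term of (7) dominates the bound (6), and the second supplies the nuclear norm condition in (3). This leads to Theorem 1. Theorem 2(a) uses (4) with $p=r$ instead.

For Theorem 2(b), we hide one entry of the target. That entry appears in about $s$ measurements, and its effect can be cancelled by small changes to a large multiple of $s^2$ other entries. Below the threshold, these entries fit into $r-1$ suitably chosen rows and columns. We put the rest of the target there, so that the wrong sign at the hidden entry costs very little.

## 5 Conclusion

For a fixed target, the objective of [1] tolerates measurements that are, up to a constant, as sparse as identifiability allows. For a target that may depend on the measurements, it fails earlier than the semidefinite program once $r\gg\log n$ and $r\ll n$. We have not determined the leading constants, bounded the time before linear convergence begins, or analyzed the particular spectral initialization of [1].

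## A Ingredients

In Appendices A–C we work under the hypotheses of Theorem 3. For Theorem 4, take $r=p=1$ and $\Pi=0$. A small constant $\eta$ is chosen in terms of $\delta$, and then $C_\delta$ is chosen large in terms of $\eta$. Constants $C$ do not depend on $\eta$. We write $A$ for an independent copy of $A_1$, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

### A.1 The supports

For $F\subset[n]^2$, let $k_i(F)=|F\cap\operatorname{supp}A_i|$.

**Lemma 2.** *With high probability:*

*(a) Every entry lies in between $(1-\eta)s$ and $(1+\eta)s$ supports.*

*(b) Every row and column of every $A_i$ has at most $C(n\rho+\log n)$ nonzero entries.*

*(c) For all $F$ and all $I\subset[m]$ with $|I|\le2\eta m$, we have $\sum_{i\in I}(k_i(F)-1)_+\le18\sqrt\eta\,s|F|$.*

*Proof.* Parts (a) and (b) follow from Chernoff's inequality and a union bound.

For (c), fix a nonempty $F$ and put $\mu=\rho|F|$. Indices in $I$ with $k_i\le\mu/\sqrt\eta$ contribute at most $2\sqrt\eta\,m\mu$. Let $Y_i=(k_i-1)_+\mathbf 1\{k_i>\mu/\sqrt\eta\}$. Since $\mathbb P(k_i=j)\le\mu^j/j!$ and $j^{j-1}/j!\le e^{j-1}$,
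$$
\mathbb Ee^{Y_i}\le1+\mu\sum_{j\ge2}(e^2\sqrt\eta)^{j-1}\le1+15\sqrt\eta\,\mu .
$$
Thus $\sum_{i\le m}Y_i\le16\sqrt\eta\,m\mu$, except with probability $e^{-\sqrt\eta s|F|}\le n^{-4|F|}$. Sum over $F$. ∎

### A.2 Sums of independent measurement matrices

Let $\|M\|_{(p)}$ be the Euclidean norm of the $p$ largest singular values of $M$. Splitting $M$ after those singular values gives
$$
\langle M,Y\rangle\le\|M\|_{(p)}\big(\|Y\|_F+\|Y\|_*/\sqrt p\big). \tag{8}
$$

**Lemma 3.** *Let $M=\sum_jy_jA^{(j)}$, where $y$ is deterministic and the $A^{(j)}$ are independent copies of $A$. Then*
$$
\mathbb E\|M\|_{(p)}\le C\sqrt p\Big(\sqrt{n\rho}\,\|y\|+\sqrt{\log(en/p)}\,\|y\|_\infty\Big).
$$

*Proof.* We use the following bound from [17, Section 2]. Let $G$ be symmetric, with independent centered Gaussian entries of variances $v_{jk}$ on and above the diagonal. For integers $q\ge1$,
$$
\mathbb E\operatorname{tr}G^{2q}\le C^q\sum_j\Big[\Big(\sum_kv_{jk}\Big)^q+q^q\max_kv_{jk}^q\Big].
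$$
Take $q=\lceil\log(en/p)\rceil$ and condition on the supports. Replacing the signs by standard Gaussians can only increase $\mathbb E\operatorname{tr}(MM^\top)^q$. We may therefore apply the bound to the symmetric dilation of $M$.

Put $v=\rho\|y\|^2$ and $\gamma=\|y\|_\infty^2$. The conditional variance of each entry of $M$ is a sum of independent variables in $[0,\gamma]$, with mean $v$. Any such sum with mean $\mu$ exceeds $x$ with probability at most $(e\mu/x)^{x/\gamma}$. Hence the variance sum along a row or column has $L^q$ norm at most $C(nv+q\gamma)$.

For $u\ge1$, the largest variance in a row or column exceeds $u(4\gamma+e\sqrt n\,v)$ with probability at most $n^{1-2u}\le n^{-u}$. Its $L^q$ norm is thus at most $C(\gamma+\sqrt n\,v)$. Together these give
$$
\mathbb E\operatorname{tr}(MM^\top)^q\le nC^q(nv+q\gamma)^q .
$$
Conclude with $\|M\|_{(p)}\le\sqrt p\,\big(p^{-1}\operatorname{tr}(MM^\top)^q\big)^{1/(2q)}$. ∎

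Set $\beta=\sqrt{\rho/\eta}$. For each power of two $t\in[\sqrt{p/r},1]$, put $T=\max(t,2\beta)$ and
$$
\mathcal X_t=\big\{E=L+S:\ \|L\|_F\le1,\ \ \|S\|_1\le1/T,\ \ \|N(E)\|_*\le4\sqrt p/t\big\}.
$$
For $E\in\mathcal X_t$ we have
$$
\mathbb E|\langle A,E\rangle|\le\sqrt\rho+\rho/T\le2\sqrt\rho, \tag{9}
$$
and the same bound holds for every partial sum of $\sum_eA_eE_e$.

Next write
$$
\langle M,E\rangle=\langle M-N(M),L\rangle+\langle M-N(M),S\rangle+\langle M,N(E)\rangle .
$$
The map $M\mapsto M-N(M)$ is an orthogonal projection of rank at most $2rn$. So the supremum of the first term has mean at most $\sqrt{2rn\rho}\,\|y\|$. The second term is at most $2\|M\|/t$. By (8), the third is at most $6\|M\|_{(p)}/t$. Lemma 3 and $\sqrt p/t\le\sqrt r$ now give
$$
\mathbb E\sup_{E\in\mathcal X_t}\langle M,E\rangle\le C\Big(\sqrt{rn\rho}\,\|y\|+t^{-1}\sqrt{p\log(en/p)}\,\|y\|_\infty\Big).
$$
If $\|y\|^2\le s/\eta$ and $\|y\|_\infty\le2T$, the right side is at most $Cs\sqrt{rn/(\eta m)}+C\sqrt{p\log(en/p)}$. Our choice of $C_\delta$ therefore ensures that
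$$
\mathbb E\sup_{E\in\mathcal X_t}\langle M,E\rangle\le\eta s\qquad\text{if }\ \|y\|^2\le s/\eta\ \text{ and }\ \|y\|_\infty\le2T. \tag{10}
$$

### A.3 Measurements of ordinary size

Let $\varphi=2\psi_\beta-\psi_{2\beta}$. This even function equals $x^2$ for $|x|\le\beta$ and $2\beta^2$ for $|x|\ge2\beta$. It is nondecreasing in $|x|$ and $2\beta$-Lipschitz.

**Lemma 4.** *With high probability, for all $t$ and all $E\in\mathcal X_t$,*
$$
\Big|\sum_i\varphi(\langle A_i,E\rangle)-s\sum_e\varphi(E_e)\Big|\le C\sqrt\eta\,s .
$$

*Proof.* By symmetrization, the contraction principle [18, Theorem 4.12], and (10) with all $y_i=\beta$, the largest deviation of the first sum from its mean has expectation at most $C\eta s$. By the bounded differences inequality, it exceeds its expectation by $\eta s$ with probability at most $e^{-\eta^4m/2}$. There are $O(\log n)$ values of $t$.

It remains to compute the mean. For $a>0$,
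$$
\frac{\psi_a(w+x)+\psi_a(w-x)}2-\psi_a(w)=\int(|x|-|u|)_+\mathbf 1\{|w+u|\le a\}\,du .
$$
The integral is largest at $w=0$, where it equals $\psi_a(x)$. Restricting to $|u|\le a-|w|$ shows that it is at least $(1-|w|/a)\psi_a(x)$. Add the terms $A_eE_e$ one at a time and use (9). This gives
$$
\Big(1-\frac{2\sqrt\rho}{a}\Big)\rho H_a(E)\le\mathbb E\psi_a(\langle A,E\rangle)\le\rho H_a(E).
$$
Apply this with $a=\beta$ and $a=2\beta$, noting that $H_a(E)\le\|L\|_F^2+2a\|S\|_1\le3$. ∎

## B The Lower Bound

This appendix proves Theorem 3.

**Normalization.** Scale $E$ and $\theta$ together so that $H_\theta(E)=1$. If $\theta>1$, all entries have magnitude at most one, and we may replace $\theta$ by $1$. Choose a power of two $t$ with $t/2<\theta\le t$. By (3), $t\ge\sqrt{p/r}$ and $\|N(E)\|_*\le4\sqrt p/t$.

If $\theta<2\beta$, increase $\theta$ until $\theta=2\beta\sqrt{H_\theta(E)}$ and normalize again, keeping $t$. This strengthens the desired conclusion and preserves the bound on $\|N(E)\|_*$. In either case,
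$$
H_\theta(E)=1,\qquad\theta\ge2\beta,\qquad T/2\le\theta\le T .
$$
Let $L$ be $E$ with its entries clipped to $[-\theta,\theta]$. Then $1=\|L\|_F^2+2\theta\|E-L\|_1$, so $E\in\mathcal X_t$.

Put $\chi=\psi_\theta-\varphi$. This function is even, convex and nonnegative. It vanishes on $[-\beta,\beta]$ and satisfies $|\chi'(x)|\le2\min(|x|,\theta)$. Since $x^2\ge\varphi(x)+\chi(x)$, Lemma 4 reduces the theorem to
$$
\sum_i\chi(\langle A_i,E\rangle)\ge s\sum_e\chi(E_e)-C\sqrt\eta\,s. \tag{11}
$$

**Assigning measurements to large entries.** List the positions with $|E_e|>\beta$ as $e_1,\dots,e_K$, in decreasing order of magnitude. Then $K\le\beta^{-2}=\eta/\rho$. Let $I_k$ be the set of $i$ whose support contains $e_k$ but none of $e_1,\dots,e_{k-1}$.

By Lemma 2(a), these sets contain at most $2\eta m$ indices in total. Parts (a) and (c) then give $\sum_{j\le k}|I_j|\ge(1-19\sqrt\eta)sk$ for all $k\le K$. Summation by parts yields
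$$
\sum_k|I_k|\,\chi(E_{e_k})\ge(1-19\sqrt\eta)\,s\sum_e\chi(E_e). \tag{12}
$$

On each block $2^\ell\le k<2^{\ell+1}$ with $2^\ell\le K$, let $\alpha_k$ be $\psi_\theta(E_{e_{2^\ell}})$ rounded up to a power of two. We call $\alpha$ the *profile*. It has length at most $2\eta/\rho$ and sum at most $4$. It is nonincreasing with values in $[1/m,1]$, so there are at most $Cm^2$ possible profiles. Put $y_k=2\min(\sqrt{\alpha_k},T)$.

For $i\in I_k$, let $A_i'$ be $A_i$ with entry $e_k$ set to zero. Convexity and nonnegativity of $\chi$ give
$$
\chi(\langle A_i,E\rangle)\ge\chi(E_{e_k})-\min\big(\alpha_k,\ y_k|\langle A_i',E\rangle|\big). \tag{13}
$$
By (12), it suffices to bound the sum of the subtracted terms by $C\sqrt\eta\,s$.

**Comparison with an independent sample.** Fix $t$ and a profile, and let $s_1=\lceil2s\rceil$. For an array of matrices $(a_{kj})$, with $k$ ranging over the profile and $j\le s_1$, define
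$$
\Gamma(a)=\sup_{E\in\mathcal X_t}\sum_{k,j}\min\big(\alpha_k,\ y_k|\langle a_{kj},E\rangle|\big).
$$
Suppose first that the $a_{kj}$ are independent copies of $A$. We have $s_1\sum_ky_k^2\le48s$ and $\sum_ky_k\le C\sqrt{\eta/\rho}$. Symmetrization, contraction, (9) and (10) give
$$
\mathbb E\Gamma\le2\sqrt\rho\,s_1\sum_ky_k+C\eta s\le C\sqrt\eta\,s. \tag{14}
$$

Now fix any sequence of distinct positions $e_1,\dots,e_K$ with $K\le\eta/\rho$. Fill slot $(k,j)$ with $A_i'$, where $i$ is the $j$th element of $I_k$. If there is no such element, use the zero matrix. Order the slots lexicographically. Let $\Gamma_u$ be the value of $\Gamma$ when the first $u$ slots are filled in this way and the rest are averaged over fresh independent copies of $A$. Thus $\Gamma_0$ is the expectation in (14).

Condition on the sets $I_k$. The measurement matrices remain independent. For $i\in I_k$, the law of $A_i'$ is that of $A$ with $e_1,\dots,e_k$ set to zero. Its total variation distance from the law of $A$ is at most $k\rho\le\eta$.

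As a function of slot $(k,j)$, $\Gamma$ has oscillation at most $\alpha_k$ and is smallest at the zero matrix. The corresponding increment of $\Gamma_u$ therefore has conditional range at most $\alpha_k$ and conditional mean at most $\eta\alpha_k$. By the Azuma–Hoeffding inequality, the increments in block $\ell$ sum to at most $2\eta\,2^\ell s_1\alpha_{2^\ell}$, except with probability $\exp(-2\eta^22^\ell s_1)$.

Because the later slots are averaged out, this event depends on the sequence only through its terms with $k<2^{\ell+1}$. There are at most $(n^2+1)^{2^{\ell+1}}$ such initial segments. Since $s\ge C_\delta\log n$, we may take a union bound over segments, blocks, profiles and $t$. With high probability, every array obtained in this way satisfies
$$
\Gamma\le\Gamma_0+8\eta s_1\le C\sqrt\eta\,s .
$$
Finally, $|I_k|\le s_1$ by Lemma 2(a), so every subtracted term in (13) has a slot. This proves (11). ∎

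## C The Upper Bound

### C.1 Heavy triples

Regard each triple $\omega=(i,j,k)$ with $(A_i)_{jk}\ne0$ as an edge on three disjoint vertex classes, of sizes $m,n,n$. Write $\omega_1,\omega_2,\omega_3$ for its vertices. Given vertex weights $x$, put $x_\omega=x_{\omega_1}x_{\omega_2}x_{\omega_3}$.

**Lemma 5.** *Fix $\Lambda\ge256$. With high probability the following holds for all $x\ge0$ with $\|x\|^2\le5$. The edges with $x_\omega>\Lambda\sqrt s/m$ can be partitioned into $\Omega_0,\dots,\Omega_3$ so that*
$$
\sum_{\omega\in\Omega_0}x_\omega\le\frac{C\sqrt s}{\log\Lambda},\qquad\sum_{\omega\in\Omega_d}x_{\omega_d}^2\le C\quad(d=1,2,3).
$$

*Proof.* Label vertex $\nu$ by the least power of two $a_\nu\ge\max(2,mx_\nu^2)$. Then $\sum_\nu a_\nu\le16m$. Put
$$
\lambda_\omega=\big(a_{\omega_1}a_{\omega_2}a_{\omega_3}/(ms)\big)^{1/2}\ge mx_\omega/\sqrt s .
$$
Summing over all triples, whether or not they are edges, gives $\sum_\omega\rho\lambda_\omega^2\le Cm$. For $\Omega_0$ it suffices to show that $\sum_{\Omega_0}\lambda_\omega\le Cm/\log\Lambda$.

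*A counting event.* Let $V$ be a nonempty set of vertices labeled by powers of two in $[2,16m]$. A *level* of $V$ consists of its vertices with a given class and label. A *cell* is a product of three levels, one from each class. Put $h(V)=\sum_U|U|\log(em/|U|)$, summed over the nonempty levels $U$.

For a cell $Q$, let $\lambda_Q$ be the common value of $\lambda_\omega$, and let $N_Q$ be its number of edges. We consider only cells with $\lambda_Q\ge\Lambda$. Call an integer $k$ *large* for $Q$ if
$$
k>\rho|Q|\sqrt{\lambda_Q}+\sqrt m/\lambda_Q .
$$
For such $k$ we have $\mathbb P(N_Q=k)\le(e\rho|Q|/k)^k\le\lambda_Q^{-k/4}$ and $\lambda_Q^k\ge k\lambda_Q>\sqrt m$. There are $O(\log^3m)$ cells, and their counts are independent. Hence, for large $m$,
$$
\mathbb E\exp\Big(\frac18\sum_{Q:\ N_Q\text{ large}}N_Q\log\lambda_Q\Big)\le(1+2m^{-1/16})^{O(\log^3m)}\le2 .
$$
At most $e^{h(V)}$ labeled sets have the same level sizes as $V$. Therefore $\sum_Ve^{-3h(V)}\le(1+1/m)^{O(\log m)}-1=o(1)$. By Markov's inequality, with high probability every $V$ satisfies
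$$
\sum_{Q:\ N_Q\text{ large}}N_Q\log\lambda_Q\le24h(V)\le48\Big(\sum_{\nu\in V}\log a_\nu+\sum_U\frac m{a_U^2}\Big). \tag{15}
$$
Here $a_U$ is the label of $U$, and we used $u\log(em/u)\le2u\log a+m/a^2$.

*Removing edges.* Start with the set $\Omega$ of edges in the statement. At each stage, let $V$ be the set of vertices of the remaining edges.

Suppose some cell of $V$ contains a number of remaining edges that is positive but not large. Move those edges to $\Omega_0$. Each triple of labels is treated in this way at most once. These moves contribute at most $Cm/\sqrt\Lambda+O(\sqrt m\log^3m)$ to $\sum_{\Omega_0}\lambda_\omega$.

Otherwise, (15) bounds $\sum_{\omega\in\Omega}\log\lambda_\omega$. Define the *load* of a vertex or level as the sum of $\log\lambda_\omega$ over the remaining edges that meet it. Each edge meets three vertices and three levels, so one of the following cases occurs.

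- A level in class $d$ with label $a$ has load at most $288m/a^2$. Move its edges to $\Omega_d$. This adds at most $288/a$ to $\sum_{\Omega_d}x_{\omega_d}^2$.
- A vertex $\nu$ in class $d$ has load at most $288\log a_\nu$. At most $576$ of its edges have $\lambda_\omega\ge\sqrt{a_\nu}$, and we move these to $\Omega_d$. Move its other edges to $\Omega_0$. They add at most $288\sqrt{a_\nu}\log a_\nu/\log\Lambda\le Ca_\nu/\log\Lambda$ to $\sum_{\Omega_0}\lambda_\omega$.

Continue until no edges remain. Each vertex and level is selected at most once, so summing the contributions proves the lemma. ∎

### C.2 Proof of Theorem 4

The map $(u,v)\mapsto\Phi(uv^\top+vu^\top)$ is bilinear, and $\sqrt2\le\|uv^\top+vu^\top\|_F\le2$ for unit vectors. It therefore suffices to prove (5), with $\delta/2$ in place of $\delta$, for $u,v$ in a $(\delta/100)$-net of the sphere.

Let $X$ be $uv^\top+vu^\top$ scaled to unit Frobenius norm. Then $X\in\mathcal X_1$. Also $|X_{jk}|\le w_jw_k$, where $w_j=(u_j^2+v_j^2)^{1/2}$ and $\|w\|^2=2$.

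Write $z_i=\langle A_i,X\rangle=\ell_i+z_i'$, where the *leading term* $\ell_i$ is a term of largest magnitude in $\sum_e(A_i)_eX_e$. By Lemma 4, the set $I=\{i:|z_i|>\beta\}$ has at most $2s/\beta^2=2\eta m$ elements.

Now let $\chi(x)=x^2-\varphi(x)$. Then $\chi(z_i)=0$ for $i\notin I$, and $\chi(z_i)\le\chi(\ell_i)+2|\ell_iz_i'|+2z_i'^2$. Lemma 2(a) gives $\sum_i\chi(\ell_i)\le(1+\eta)s\sum_e\chi(X_e)$ and $\sum_i\ell_i^2\le2s$. Together with Lemma 4, this yields
$$
\sum_iz_i^2\le(1+C\sqrt\eta)s+3\sqrt s\,\|z_I'\|+2\|z_I'\|^2. \tag{16}
$$

We have $\|z'_I\|\le2\max_y\langle y,z'\rangle$, where $y$ ranges over a $\frac12$-net of the unit sphere of $\mathbb R^I$. Over all $I$ of size at most $2\eta m$, these nets contain at most $e^{C\sqrt\eta m}$ vectors. Call a pair $(i,e)$ *light* if $|y_iX_e|\le\Lambda\sqrt s/m$, and *heavy* otherwise.

For fixed $u,v,y$, the sum of $y_i(A_i)_eX_e$ over the light pairs has variance at most $\rho$. By Bernstein's inequality, it exceeds $\sqrt s/\Lambda$ with probability at most $e^{-m/(3\Lambda^2)}$. This permits a union bound over the nets when $\eta$ is small in terms of $\Lambda$ and $C_\delta$ is large. Deleting the light leading terms changes the sum by at most $2\eta\Lambda\sqrt s$.

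For the heavy terms that are not leading, apply Lemma 5 with weights $(|y|,w,w)$. The terms in $\Omega_0$ contribute at most $C\sqrt s/\log\Lambda$. By Cauchy–Schwarz and Lemma 2(b), those in $\Omega_2$ contribute at most
$$
\Big(\sum_{\Omega_2}w_j^2\Big)^{1/2}\Big(\sum_{\text{edges}}y_i^2w_k^2\Big)^{1/2}\le C\sqrt{n\rho+\log n},
$$
and the same holds for $\Omega_3$. For $\Omega_1$, Lemma 2(c) gives
$$
\sum_{i\in I}\ \sum_{e\in\operatorname{supp}A_i,\ \text{not leading}}X_e^2=\int_0^\infty\sum_{i\in I}\big(k_i(\{e:X_e^2>\tau\})-1\big)_+\,d\tau\le18\sqrt\eta\,s .
$$
Since $\sum_{\Omega_1}y_i^2\le C$, these terms contribute at most $C\eta^{1/4}\sqrt s$. Altogether,
$$
\frac{\|z_I'\|}{\sqrt s}\le C\Big(\frac1{\log\Lambda}+\eta\Lambda+\eta^{1/4}+\sqrt{\frac nm+\frac{\log n}s}\Big).
$$
Choose $\Lambda$ large, then $\eta$ small, then $C_\delta$ large, and substitute in (16). ∎

## D Benign Landscapes

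From now on, Theorems 3 and 4 are used with $\delta=0.1$. Since $\psi_\theta(x)=\max_{|q|\le\theta}(2qx-q^2)$,
$$
H_\theta(E)\ge2\theta\langle Q,E\rangle-\theta^2\|Q\|_F^2\qquad\text{whenever }\|Q\|\le1. \tag{17}
$$
For $E\ne0$, the ratio $H_\theta(E)/\theta^2$ decreases continuously from $\infty$ to $0$. Define $\theta_*$ by $H_{\theta_*}(E)=r\theta_*^2$. By (17), every orthogonal projection $Q$ of rank at most $r$ satisfies
$$
\theta_*|\langle Q,E\rangle|\le H_{\theta_*}(E). \tag{18}
$$

**Proof of Lemma 1.** Let $G$ be the symmetric part of $\Phi^*\Phi(E)$. Then
$$
\nabla f(Z)=GZ,\qquad\nabla^2f(Z)[V,V]=\langle G,VV^\top\rangle+\tfrac12\|\Phi(ZV^\top+VZ^\top)\|^2 .
$$
Take $V=vw^\top$, where $Pv=0$ and $w$ is a unit vector with $\|Zw\|^2=\lambda$. By (5), $v^\top Gv\ge-1.1\lambda\|v\|^2$. Since $GP=0$,
$$
\|\Phi(E)\|^2=\langle G,E\rangle=-\langle G,(I-P)X^\star(I-P)\rangle\le1.1\lambda\zeta .
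$$
If $\lambda>0$, then $P$ has rank $r$ and $\lambda P\preceq X$. Hence $\|P-\Pi\|_F^2\le2\operatorname{tr}((I-\Pi)P)\le2\xi/\lambda$. Also $\langle P-\Pi,E\rangle=\xi+\zeta$. Now (7) follows from (17) with $Q=P-\Pi$. ∎

**Proof of Theorem 1.** Apply Theorem 3 with $p=1$ and with $\Pi$ the projection onto the range of $X^\star$. Use the notation of Lemma 1, and suppose that $E\ne0$.

The matrix $N(E)=N(X)$ is positive semidefinite, with rank at most $r$ and trace $\xi$. The projection $Q$ onto its range satisfies $\langle Q,E\rangle=\xi=\|N(E)\|_*$. By (18), condition (3) holds at $\theta_*$, so
$$
\|\Phi(E)\|^2\ge0.9H_{\theta_*}(E)>0 .
$$
In particular $\lambda>0$, by (6).

Put $\theta=3\lambda/4$. Then (7) gives $H_\theta(E)\ge\frac32\lambda\zeta+\frac12\theta\xi$. If $\theta\ge\theta_*$, condition (3) holds at $\theta$. If $\theta<\theta_*$, then $H_\theta(E)\le H_{\theta_*}(E)$. In both cases,
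$$
\|\Phi(E)\|^2\ge0.9H_\theta(E)\ge1.35\,\lambda\zeta\ge\frac{1.35}{1.1}\|\Phi(E)\|^2,
$$
which is a contradiction. ∎

**Proof of Theorem 2(a).** Apply (4) with $p=r$ and the zero projection. It covers every $E$ of rank at most $2r$. For any target and any $Z$ as in Lemma 1, we have $2\lambda\zeta\le\|E\|_F^2$. This is trivial if $\lambda=0$, and otherwise follows from (7) at $\theta=\lambda$. By (6), $0.9\|E\|_F^2\le0.55\|E\|_F^2$, so $E=0$. ∎

**Proof of Proposition 2.** Let $X\succeq0$ satisfy $\operatorname{tr}X\le\operatorname{tr}X^\star$, and suppose that $E=X-X^\star\ne0$. The projection $Q$ onto the negative eigenspace of $E$ has rank at most $r$. Since $\operatorname{tr}E\le0$, we have $\|E\|_*\le2|\langle Q,E\rangle|$. By (18), Theorem 3 applies with $p=1$, $\Pi=0$ and $\theta=\theta_*$. Thus $\Phi(E)\ne0$. ∎

In particular, $\Phi$ is injective on the set of targets.

**Proof of Corollary 1.** By injectivity and homogeneity, $f$ is coercive. For a sufficiently small step size, the iterates stay in a bounded open sublevel set on which the iteration map is a local diffeomorphism. Since $f$ is a polynomial, they converge to a critical point [19]. For almost every initial point, the Hessian at the limit is positive semidefinite [20]. By Theorem 1, the limit $Z$ is a factor of $X^\star$.

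There, $N(ZV^\top+VZ^\top)=0$, so (4) gives $\nabla^2f(Z)[V,V]\ge0.45\|ZV^\top+VZ^\top\|_F^2$. Since $Z$ has full rank, the right side vanishes only along the orbit of $Z$ under the orthogonal group. Hence $\|\nabla f\|_F^2$ is at least a positive multiple of $f$ near the orbit, and the convergence is eventually linear. ∎

## E Spurious Local Minima

### E.1 Proof of Theorem 2(b)

Put $\Lambda=360^2$ and $D=e_1e_2^\top+e_2e_1^\top$. The hypotheses imply that $r\to\infty$ and $s\rho\to0$.

**Step 1: choosing the rows.** Let $I_0$ be the set of measurements whose support contains $(1,2)$ or $(2,1)$. With high probability $s\le|I_0|\le3s$. Condition on these two entries of all the $A_i$.

Fix disjoint sets $J,J'\subset\{3,\dots,n\}$, each of size at least $n/3$. Call $(j,k)\in J\times J'$ *private* if exactly one of the numbers $(A_i)_{jk},(A_i)_{kj}$ with $i\in I_0$ is nonzero. The corresponding $i$ is its *owner*. Pairs are private independently, each with probability at least $s\rho$. So the numbers $d_j$ of private pairs in the rows $j\in J$ are independent binomials with mean at least $s^2/(3Br)$.

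Let $K$ index the $r-1$ largest $d_j$. We claim that $\sum_{j\in K}d_j\ge\Lambda s^2$ with high probability, if $c_B$ is small. Put $\Delta=\lceil\Lambda s^2/(r-1)\rceil$.

- Suppose $\Delta=1$. Then $\mathbb P(d_j\ge1)\ge s^2/(6Br)$. The expected number of such $j$ is at least $ns^2/(18Br)\ge2\Lambda s^2$. Chernoff's inequality and $\Lambda s^2\le r-1$ give the claim.
- Suppose $\Delta\ge2$. Then $\Delta\le4\Lambda s^2/r\le4\Lambda c_B^2\log(n/r)$. Divide $J'$ into $\Delta$ nearly equal groups and ask for a private pair in each. This gives $\mathbb P(d_j\ge\Delta)\ge(48B\Lambda)^{-\Delta}\ge\sqrt{r/n}$. The expected number of such $j$ is at least $\sqrt{rn}/3\ge2r$, and Chernoff's inequality again gives the claim.

**Step 2: an almost null direction.** Given the set of private pairs, their owners are independent and uniform on $I_0$. So with high probability each $i\in I_0$ owns $n_i\ge\Lambda s/6$ pairs in $K\times J'$.

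On the pairs in $K\times J'$ owned by $i$, set $W_{jk}=W_{kj}=\pm\langle A_i,D\rangle/n_i$. Set all other entries of $W$ to zero. Since the pairs are private, we can choose the signs so that $\langle A_i,D+W\rangle=0$ for every $i\in I_0$. Moreover,
$$
\|W\|_F^2\le\sum_{i\in I_0}\frac8{n_i}\le\frac{144}\Lambda=\frac1{900}.
$$

Condition further on $(A_i)_{i\in I_0}$, which fixes $K$ and $W$. The other measurement matrices vanish at $(1,2)$ and $(2,1)$, and keep their original independent law elsewhere. Thus $\|\Phi(D+W)\|^2$ has conditional mean at most $\|W\|_F^2$ and variance at most $4\|W\|_F^4/s$. With high probability,
$$
\|\Phi(D+W)\|\le2\|W\|_F. \tag{19}
$$

Let $\Pi$ be the coordinate projection onto $K$. Write $E^\circ$ for $E$ with entries $(1,2)$ and $(2,1)$ set to zero. For $i\notin I_0$, fill these two entries of $A_i$ with fresh independent values. The resulting matrices $\tilde A_i$ follow our model, and $\langle A_i,E\rangle=\langle\tilde A_i,E^\circ\rangle$. Applying (4) to them with $p=1$ shows that, with high probability,
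$$
\|\Phi(E)\|^2\ge\tfrac12\|E^\circ\|_F^2\quad\text{whenever}\quad\|N(E^\circ)\|_*\le2\|E^\circ\|_F. \tag{20}
$$

**Step 3: a barrier.** Take
$$
X^\star=(e_1+e_2)(e_1+e_2)^\top+2\Pi,
$$
which is twice a projection of rank $r$. Writing $X=ZZ^\top$ and $E=X-X^\star$, consider the compact set
$$
\mathcal D=\{Z:\ \|E^\circ\|_F\le\tfrac14,\ \ X_{12}\le0\}.
$$
On $\mathcal D$ we have $X_{KK}\succeq\frac74I$. Since $|K|=r-1$, the Schur complement of this block has rank at most one. Therefore
$$
N(X)=zz^\top+R,\qquad R\succeq0,\qquad\operatorname{tr}R\le\tfrac47\|X_{KK^c}\|_F^2\le\tfrac1{56}.
$$
Since $X_{11},X_{22}\ge\frac34$, we get $|X_{12}|\ge\frac34-\frac2{56}>0$. So every boundary point of $\mathcal D$ has $\|E^\circ\|_F=\frac14$.

The range of $N(E^\circ)-R$ lies in the span of $z,e_1,e_2$. Hence
$$
\|N(E^\circ)\|_*\le\sqrt3\big(\tfrac14+\tfrac1{56}\big)+\tfrac1{56}<\tfrac12 .
$$
By (20), $\|\Phi(E)\|^2\ge1/32$ on the boundary of $\mathcal D$.

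**Step 4: a point below the barrier.** Let $U$ have columns $(e_j)_{j\in K}$, and put $Z_0=[\,e_1-e_2,\ \sqrt2(I-W)U\,]$. Since $W=W\Pi+\Pi W$,
$$
E_0=Z_0Z_0^\top-X^\star=-2(D+W)+2W\Pi W .
$$
The last term is positive semidefinite, with trace $\|W\|_F^2$. Thus $Z_0\in\mathcal D$. By (19), and by (5) applied to the rank-one components of that term,
$$
\|\Phi(E_0)\|\le4\|W\|_F+1.1\|W\|_F^2<0.14<32^{-1/2}.
$$
The minimum of $f$ over $\mathcal D$ is therefore attained in the interior, and is a local minimum of $f$. At that point $X_{12}<0$ while $X^\star_{12}=1$, so $\|X-X^\star\|\ge1=\frac12\|X^\star\|$. Its value is positive because $\Phi$ is injective on targets. ∎

### E.2 Proof of Proposition 1

Put $E=zz^\top-xx^\top$ and $g(z)=s^{-1}\sum_i\langle B_i,E\rangle^2$. Applying (4) to the differences $B_{2i}-B_{2i-1}$ shows that, with high probability, $g(z)\ge\|E\|_F^2/7$ for all $z$.

Write $x=au+a'w$, where $u=\pm\mathbf 1/\sqrt n$, $w\perp u$ is a unit vector, and $a'\ge1/2$. At $z_0=au-a'w$ we have $\mathbf 1^\top E\mathbf 1=0$ and $\|E\|_F^2\le8a^2$. By Markov's inequality, $g(z_0)\le800a^2$ with probability at least $0.99$. By symmetrization and Lemma 3, $\|\sum_iB_i-s\mathbf 1\mathbf 1^\top\|\le C\sqrt{ns}$ with probability at least $0.99$.

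Suppose that $g(z)\le800a^2$. Then $\|E\|_F\le75a$. For small $a$ this excludes $w^\top z=0$, where $\|E\|_F\ge a'^2$. If instead $u^\top z=0$, the lower bound on $a$ gives
$$
\Big|\sum_i\langle B_i,E\rangle\Big|\ge sna^2-Ca\sqrt{ns}\ge\tfrac12sna^2 .
$$
By Cauchy–Schwarz, $g(z)\ge\rho n^2a^4/4>800a^2$, so this case is excluded too.

The minimum of $g$ over the quadrant $\{u^\top z\ge0,\ w^\top z\le0\}$, which contains $z_0$, is thus attained in its interior. The quadrant contains neither $x$ nor $-x$, so this local minimum has positive value. ∎
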